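# On Dantzig's Pivot Rule for Networks: A Short Proof of Orlin's Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simplex algorithm for minimum cost flows on a directed graph $G=(V,E)$ with integral supplies and bounds. The algorithm starts at a strongly feasible basis and uses Dantzig's rule with lexicography. Orlin proved that it makes $O(|V|^2|E|\log|V|)$ consecutive degenerate pivots, and that the same bound holds for the total number of pivots on assignment and shortest path problems. We give one short argument for all three statements. It allows real costs and improves the bound to $O(|V|^2|E|)$. The argument follows the costs of $|V|$ integral flows and compares each basis with the last one. It needs no optimal solution, no rounding of costs, and no elimination of edges.

## 1. Introduction

Our subject is the minimum cost network flow problem

$$\begin{array}{ll}\text{Minimize} & cx\\ \text{Subject to} & Ax=b\\ & \ell\le x\le u .\end{array}\tag{1}$$

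The graph $G=(V,E)$ is connected and has $n$ directed edges, and $V=\{0,1,\dots,m\}$. The column of $A$ for edge $(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$, and the row of the *root* $0$ is omitted. The vectors $b$, $\ell$ and $u$ are integral, except that upper bounds may be infinite. We assume that $\ell<u$, since an edge with a fixed flow can be deleted. The costs are real unless we say otherwise.

Dantzig's rule brings into the basis an edge that most violates the optimality conditions, and chooses the leaving edge by lexicography. Throughout, it starts at a strongly feasible basis. The main theorem of Orlin (1985, Theorem 4) bounds three quantities: the number of consecutive degenerate pivots for (1), the number of pivots for the assignment problem, and the number of pivots for the shortest path problem. For integral costs each is $O(m^2n\log n)$ and also $O(m^2\log w^*)$. Here $w^*$ bounds the range of the objective in the perturbed problem that his proof analyses; the exact definition is in Section 3.

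In Section 2 we attach $m+1$ integral flows to each strongly feasible basis. A pivot raises the cost of none of them and lowers the cost of at least one.

In Section 3 we measure the distance to the last basis of a sequence by the largest of the $m+1$ cost differences. In Orlin's three cases, the current reduced costs show that this distance halves every $O(m^2)$ pivots, and the final reduced costs show that it does so only $O(n)$ times. This gives the bound $O(m^2n)$, and for integral costs the bound $O(m^2\log w^*)$. The same argument yields Orlin's bound for problems with finite capacities (his Theorem 3).

Orlin's proof passes to a perturbed problem and shows that its objective converges geometrically. It treats the three cases separately, and then uses Cramer's rule to replace $c$ by an equivalent vector of small integers. The shortest alternative known to us is to apply the theorem of Kitahara and Mizuno (2013), which builds on Ye (2011), to the perturbed problem. They use an optimal primal-dual pair to show that variables are eliminated one at a time. This gives $O(m^2n\log m)$ for assignments and shortest paths, but it does not directly cover degenerate pivots at a non-optimal flow of a general problem. The proof below dispenses with the analysis of a perturbed problem, the optimal pair and the elimination step, and it covers the three cases together. For shortest paths alone, Hansen, Kaplan and Zwick (2014) proved the sharper bound $O(mn\log m)$, which we do not recover.

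Several ingredients come from earlier work. Cunningham (1976) showed that degenerate pivots between strongly feasible bases move the vertex potentials in one direction, and Ahuja and Orlin (1992) counted pivots of a scaling rule by this movement. The estimate by current reduced costs is in Orlin's paper, and pricing a gap in two ways is the method of Ye and of Kitahara and Mizuno. Our halving step is close to that of Scherrer (2016), who follows the largest gap over the states of a discounted Markov decision process and thereby removes a logarithm from Ye's bound. Our last summation is in the spirit of the amortized analysis of cycle cancelling by Radzik and Goldberg (1994). What we add is the use of the $m+1$ flows, the comparison with the last basis in place of an optimal one, and the resulting count.

## 2. On the Flows Carried by a Strongly Feasible Basis

### Preliminaries

A *basis* is a spanning tree $T$ together with a choice of a finite bound for each edge outside $T$. Its *basic solution* $x$ satisfies $Ax=b$ and takes the chosen bounds outside $T$. This solution is integral. For $v\in V$, let $p_v$ be the flow of one unit from the root to $v$ along $T$, with $p_0=0$. Put

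$$y_v=x+p_v,\qquad z_v=c\,y_v .$$

The numbers $z_v$ are the usual vertex potentials shifted by the constant $cx$. Thus the *reduced cost* of $e=(i,j)$ is

$$\bar c(e)=c(e)+z_i-z_j. \tag{2}$$

It vanishes on $T$, and $\bar cf=cf$ for every *circulation* $f$, that is, whenever $Af=0$.

A basis is *strongly feasible* if $\ell\le y_v\le u$ for all $v\in V$. By integrality, this says that $x$ is feasible and that each tree edge has room for more flow in the direction away from the root. The notion is due to Cunningham (1976) and to Barr, Glover and Klingman (1977).

It is also the condition that lexicography maintains. Indeed, replacing each $b_v$ by $b_v-\theta^v$ changes $x$ to $x+\sum_v\theta^vp_v$. Each tree edge lies on one of the paths, and every path through it crosses it away from the root. So the new solution is feasible for all small $\theta>0$ exactly when the basis is strongly feasible. We use nothing else about the choice of the leaving edge.

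The *violation* of an edge $e\notin T$ is $-\bar c(e)$ if $e$ is at its lower bound, and $\bar c(e)$ if it is at its upper bound. Dantzig's rule selects an edge $e$ of greatest positive violation, with ties broken arbitrarily. The pivot either exchanges $e$ with a tree edge or moves $e$ to its other bound. In both cases the edges outside $T\cup\{e\}$ stay nonbasic and keep their flows. The pivot is *degenerate* if $x$ does not change.

**LEMMA 1.** *Suppose that a pivot joins two strongly feasible bases, and that the entering edge $e$ has violation $\epsilon>0$. Then each $y_v$ changes only on $T\cup\{e\}$. No $z_v$ increases, and some $z_v$ decreases by at least $\epsilon$.*

PROOF. Let primes refer to the new basis. Let $\chi$ be the unit flow around the circuit in $T\cup\{e\}$, in the direction that moves $x(e)$ off its bound. Then $c\chi=\bar c\chi=-\epsilon$.

The vector $y'_v-y_v$ is an integral circulation that vanishes outside $T\cup\{e\}$. Hence it equals $\lambda_v\chi$ for some integer $\lambda_v$, and $z'_v=z_v-\lambda_v\epsilon$. Since $y_v(e)$ is at a bound that $y'_v(e)$ respects, $\lambda_v\ge0$. If every $\lambda_v$ were zero, then $x=y_0$ and all the paths $p_v=y_v-y_0$ would be unchanged, and so would the basis. Thus some $\lambda_v\ge1$. □

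### A Concluding Remark

Orlin also shows that, in a generalized network, a basis feasible for $b'$ and $b^*$ is feasible for every $b$ with $b'\le b\le b^*$. We do not need this, but it too has a brief proof.

Let $B$ be a non-singular matrix with at most one positive and one negative entry in each column, and let $r$ be row $k$ of $B^{-1}$. The equations $rB_j=0$ for $j\ne k$ determine $r$ up to a scalar. Each has the form $\alpha r_i=\beta r_{i'}$ with $\alpha,\beta\ge0$, so the vector of absolute values $|r|$ satisfies them as well. Therefore $|r|=\pm r$, and each basic variable is a monotone function of $b$.

## 3. On the Length of a Sequence of Pivots

Fix $N\ge1$ consecutive pivots of Dantzig's rule. Number the bases $0,\dots,N$, and let a superscript $t$ refer to basis $t$. The last basis need not be optimal. Let $\epsilon_t$ be the violation of the edge that enters at basis $t$. Choose integers $D$ and $U$ such that

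$$\|x^N-x^t\|_1\le D\quad\text{and}\quad\|x^N-x^t\|_\infty\le U\quad\text{for all }t,$$

and put $L=D+2m$. For degenerate pivots we may take $D=U=0$.

The *gap* at basis $t$ is

$$\Delta_t=\max_{v\in V}\,(z_v^t-z_v^N).$$

By Lemma 1, each difference $z^t_v-z^N_v$ lies in $[0,\Delta_t]$, the gap never increases, and $\Delta_t\ge\epsilon_t>0$ for $t<N$.

**LEMMA 2.** *Let $a(e)=|\bar c^N(e)|$. For every $t<N$,*

$$\Delta_t\le L\,\epsilon_t \tag{3}$$

*and*

$$\Delta_t\le (U+2)\sum_{e:\;a(e)\le2\Delta_t}a(e). \tag{4}$$

PROOF. Let $v$ attain the maximum in $\Delta_t$, and let $f=y_v^N-y_v^t$. This is a circulation, so

$$\Delta_t=-cf=-\bar c^{\,t}f=-\bar c^{\,N}f .$$

A tree path has at most $m$ edges, so $\|f\|_1\le L$ and $\|f\|_\infty\le U+2$.

The vector $\bar c^{\,t}$ vanishes on $T^t$. On any other edge $e$, the flow $y_v^t$ is at a bound that $y_v^N$ respects. Thus $-\bar c^{\,t}(e)f(e)$ is the violation of $e$ times $|f(e)|$, and this is at most $\epsilon_t|f(e)|$ by Dantzig's rule. Summing over the edges gives (3).

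For (4) it suffices to show that $a(e)\le2\Delta_t$ whenever $f(e)\ne0$. For such an edge, $y_v(e)$ changes in the pivot from some basis $s\ge t$. By Lemma 1, $e$ is then a tree edge or the entering edge, so $|\bar c^{\,s}(e)|\le\epsilon_s\le\Delta_s$. By (2), $\bar c^{\,N}(e)-\bar c^{\,s}(e)$ is a difference of two numbers in $[0,\Delta_s]$. Hence $a(e)\le2\Delta_s\le2\Delta_t$. □

**THEOREM 1.** *Let $K=2(m+1)L$.*

*(i) For any real costs, $N\le4(U+2)\,nK$.*

*(ii) If $c$ is integral and $w\ge1$ satisfies $\Delta_0\le Lw$, then $N\le K(2+\log_2w)$.*

PROOF. Suppose that $t+K\le N$. By (3) and Lemma 1,

$$\frac{K\,\Delta_{t+K}}{L}\;\le\;\sum_{s=t}^{t+K-1}\epsilon_s\;\le\;\sum_{v\in V}(z^t_v-z^N_v)\;\le\;(m+1)\Delta_t .$$

Thus $\Delta_{t+K}\le\Delta_t/2$.

(i) Let $S$ be the set of multiples of $K$ in $\{0,\dots,N-1\}$. Divide (4) by $\Delta_t$ and sum over $t\in S$:

$$\frac NK\;\le\;|S|\;\le\;(U+2)\sum_{e\in E}\ \sum_{t\in S:\;a(e)\le2\Delta_t}\frac{a(e)}{\Delta_t}.$$

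For a fixed edge, each term of the inner sum is at most $2$ and at most half the next term. So the inner sum is at most $4$, which proves (i).

(ii) Let $t=K\lceil\log_2w\rceil$. If $t<N$, then $\Delta_t\le L$. Each later pivot lowers $\sum_vz_v$ by at least $1$, so $N-t\le(m+1)L<K$. □

Orlin's statements follow by choosing $D$ and $U$. His perturbed problem is (1) with each $b_v$ replaced by $b_v-1/(m+1)$. Let $w^*\ge2$ bound the difference in cost between any two of its basic feasible solutions.

**THEOREM 2.** *Let Dantzig's rule with lexicography start at a strongly feasible basis. Each of the following is $O(m^2n)$ for real costs, and also $O(m^2\log w^*)$ for integral costs:*

*(a) the number of consecutive degenerate pivots for problem (1);*

*(b) the number of pivots for the assignment problem;*

*(c) the number of pivots for the shortest path problem without negative circuits.*

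*Moreover, if $u^*=\max_e(u(e)-\ell(e))$ is finite and the costs are integral, then the number of pivots for (1) is $O(mnu^*\log w^*)$.*

PROOF. For a strongly feasible basis, the basic solution of the perturbed problem is the mean of $y_0,\dots,y_m$, and so it is feasible. Hence

$$\Delta_0\le\sum_v(z_v^0-z_v^N)\le(m+1)w^*\le Lw^*,$$

and Theorem 1(ii) applies with $w=w^*$.

For (a), take $D=U=0$. For (b), every basic feasible solution is a 0-1 vector with $(m+1)/2$ ones, so take $D=m+1$ and $U=1$. In both cases $K=O(m^2)$.

In (c), each vertex other than the root demands one unit, $\ell=0$ and $u=\infty$. (Orlin's formulation reverses the edges and adds upper bounds of $m+1$, which are never reached when there is no negative circuit.) The feasible bases are the trees directed away from the root. These trees are strongly feasible for $b=0$ as well, and they have the same reduced costs there. So the pivots form a sequence of degenerate pivots for $b=0$, and we take $D=U=0$. For $b=0$ the sum $\sum_vz_v$ equals the original shortest path objective. The perturbed objective is $1+1/(m+1)$ times this sum, so again $\Delta_0\le w^*$.

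For the last statement, take $D=nu^*$ and $U=u^*$. Since $m\le n$, we have $K=O(mnu^*)$. □

### Some Concluding Remarks

Orlin defines $w^*$ without mentioning the perturbation, but he applies his convergence lemma to the perturbed objective. We have stated the bound in the form that his proof supports. The range of the unperturbed objective serves equally well in two cases. For shortest paths this is shown in the proof of (c). For assignments on a complete bipartite graph, the unit flow around any circuit is the difference of two assignments. So $\epsilon_0$ is at most that range, and by (3) Theorem 1(ii) applies with $w=\epsilon_0$. In the remaining cases we do not claim the bound for the unperturbed range, which gives no control over the costs when only one flow is feasible. The bound $O(m^2n)$ is not affected by this distinction.

The choice of the entering edge was used only in (3). If its violation is merely at least $1/k$ times the greatest one, for a positive integer $k$, then Theorem 1 holds with $kL$ in place of $L$. Finally, the dependence on $u^*$ in the last part of Theorem 2 cannot simply be dropped, since Zadeh (1973) gave minimum cost flow problems on which Dantzig's rule takes exponentially many pivots.
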